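\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbf{R}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\U}{\mathcal{U}}

\begin{document}

\title{The problems of Birkhoff and Monge\\ admit no Borel criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article shows that two classical questions about measures with given
marginals cannot be answered by any Borel condition.

Birkhoff's Problem 111, in the form studied by Hestir and Williams and by Ahmad,
Kim and McCann, asks which supports force a doubly stochastic measure to be
extremal. Their sufficient condition, a measurable numbered limb system, is not
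necessary. We prove that no structure of this kind can close the gap: the doubly
stochastic measures whose support forces extremality form a complete coanalytic
set. This is so even among extremal measures on acyclic countable unions of graphs.
The same method applies to Monge's problem. For the quadratic cost in $\R^3$ and one
fixed target measure on the twisted cubic, the source measures which admit an optimal
map form a complete analytic set. Thus from dimension three on, the hypothesis of
Brenier's theorem cannot be refined to a necessary and sufficient Borel condition on
the two marginals. The proofs use towers of abelian covers which destroy every
circulation in a graph except for a prescribed family.
\end{abstract}

\section{Introduction}

Consider the polytope of non-negative matrices with given row and column sums.
Whether one of them is a vertex can be read off from the positions of its non-zero
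entries. If these positions contain a cycle, mass can be moved around it, as in
$$
\frac12\begin{pmatrix}1&1&0\\0&1&1\\1&0&1\end{pmatrix}
+t\begin{pmatrix}1&-1&0\\0&1&-1\\-1&0&1\end{pmatrix},
\qquad |t|\le\frac12 .
$$
If they contain no cycle, the matrix is a vertex. When all the sums equal one, the
vertices are the permutation matrices, so every linear functional is minimized by a
permutation. In Problem 111 of \cite{Birkhoff48}, Birkhoff asked what becomes of this
picture in infinite dimensions.

Let $\lambda$ be Lebesgue measure on $[0,1]$. The probability measures on the square
with both marginals equal to $\lambda$ are called {\em doubly stochastic}. They form a
convex set $\Gamma(\lambda,\lambda)$, which is compact and metrizable in the weak-$*$
topology. More generally, a probability measure on the square is {\em extremal} if it
is an extreme point of the set of probability measures with the same marginals. Ahmad,
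Kim and McCann \cite{AKM} pose Birkhoff's problem as the search for a necessary and
sufficient condition under which a support guarantees extremality. Here a support
means any Borel set of full measure.

Douglas \cite{Douglas64} and Lindenstrauss \cite{Lindenstrauss65} showed that $\gamma$
is extremal exactly when the sums $u(x)+v(y)$ are dense in $L^1(\gamma)$. This condition
involves the weights of $\gamma$ as well as its support. Bene\v{s} and \v{S}t\v{e}p\'an
\cite{BenesStepan87} proved that an extremal measure has an acyclic support. Hestir and
Williams \cite{HestirWilliams95} used the axiom of choice to arrange such a support into
an alternating sequence of graphs and antigraphs, called a {\em numbered limb system},
and proved that a system with Borel limbs carries only extremal measures. The
measurability hypothesis was weakened in \cite{AKM}, where an irrational rotation shows
that it cannot be dropped. Further criteria and applications appear in
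\cite{BianchiniCaravenna09,McCannRifford16,Moameni16,YuZhangZhou26}.

Two sources of examples limit what can be hoped for. Losert \cite{Losert82} found an
extremal doubly stochastic measure with respect to which another one is absolutely
continuous. So not every extremal measure owes its extremality to its support, and the
task is to describe those that do. Kun \cite{Kun21} built regular acyclic graphings
with no non-zero integrable circulation. These measures do owe their extremality to
their support, but in degree three or more they lie on no measurable limb system.
One might still expect some more flexible structure to account for all examples.

We prove that there is no such structure. To make this a mathematical statement, note
that a structure theorem asserts the existence of an auxiliary object, such as a
sequence of sets, maps or potentials, standing in some Borel relation to $\gamma$. When
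the objects range over a Polish space, the measures which admit one form an
{\em analytic} set. Measurable limb systems are an instance.
Corollary~\ref{C:Birkhoff} shows that the doubly stochastic measures whose support
guarantees extremality form a complete coanalytic set. Hence every analytic sufficient
condition on the support misses some of them. They can be characterized by a
transfinite version of the Douglas--Lindenstrauss condition, but no countable ordinal
bounds its length. This is the same sense in which Kaufman and Solovay showed that the
closed sets of uniqueness for trigonometric series cannot be characterized; see
\cite{KechrisLouveau87}.

We then turn to the other half of the finite picture, the attainment of minima by maps.
This is Monge's problem. For the quadratic cost on $\R^d$, Brenier \cite{Brenier91}
proved that an optimal map exists when the source measure $\mu$ is absolutely
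continuous. Gangbo and McCann \cite{GangboMcCann96} required only that $\mu$ vanish on
hypersurfaces which are graphs of differences of convex functions. Gigli \cite{Gigli11}
showed this condition to be necessary, if for {\em every} target $\nu$ the optimal plan
is to be unique and given by a map. There remains the question of which {\em pairs}
$(\mu,\nu)$ admit an optimal map. Theorem~\ref{T:Monge} shows that in $\R^3$ this
property is complete analytic, even for one fixed and very simple $\nu$. So there is no
Borel test for solvability, nor any family of obstructions in the manner of Hall's
marriage theorem which certifies every failure. The same conclusion holds for smooth
costs and uniform densities on a torus. Individual closed sets with no measurable
matching go back to Laczkovich \cite{Laczkovich88}, and Toneian \cite{Toneian26} has
shown that the optimal value can fail to be Borel when the cost is merely Borel. In our
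examples the cost is smooth and the optimal value is continuous.

The starting point of the proofs is Kun's idea of destroying circulations by passing
repeatedly to finite pieces of abelian covers. We make this process selective: it
destroys all circulations outside a chosen subspace, and lifts that subspace almost
isometrically. Between successive covers we let the surviving circulations branch along
a binary tree. Each infinite branch then yields a circulation in the limit, and we can
arrange for it to have a desired property exactly when the branch contains infinitely
many ones.

\section{Supports which guarantee extremality}

In this section we identify the class of measures to be studied and recall the one fact
from descriptive set theory on which the lower bounds rest.

A {\em circulation} on the square is a finite signed Borel measure whose two marginals
vanish. We write $\|\sigma\|$ for total variation. A probability measure $\gamma$ is
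extremal if and only if no non-zero circulation satisfies $|\sigma|\le\gamma$. A Borel
set $S$ is a {\em set of uniqueness} if no non-zero circulation is concentrated on it.
Equivalently, every probability measure concentrated on $S$ is extremal. Such sets were
studied by Linhartov\'a \cite{Linhartova91} and \v{S}t\v{e}p\'an \cite{Stepan93}, and we
claim no novelty for the following lemma.

\begin{lemma}[Measures on sets of uniqueness]\label{L:U}
For a probability measure $\gamma$ on $[0,1]^2$ the following are equivalent:
\begin{itemize}
\item[(a)] $\gamma$ is concentrated on a set of uniqueness;
\item[(b)] every probability measure with the same null sets as $\gamma$ is extremal;
\item[(c)] no non-zero circulation is absolutely continuous with respect to $\gamma$;
\item[(d)] the sums $u(x)+v(y)$ of continuous functions are weak-$*$ dense in
$L^\infty(\gamma)$.
\end{itemize}
\end{lemma}

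\begin{proof}
Clearly (a) implies (b). If $\sigma\ll\gamma$ is a non-zero circulation, the
normalization of $\gamma+|\sigma|$ violates (b), so (b) implies (c). The Hahn--Banach
theorem shows that (c) and (d) are equivalent.

Assume (d). Let $F$ consist of the bounded Borel functions $f$ for which there is a
Borel set $S_f$ of full measure such that $\int f\,d\sigma=0$ for every circulation
concentrated on $S_f$. Membership is unaffected by changing $f$ on a null set, so $F$ is
a subspace of $L^\infty(\gamma)$, and it contains the sums in (d). By dominated
convergence its unit ball is closed under almost everywhere convergence. That ball is
therefore closed in $L^2(\gamma)$. Being convex, it is weakly closed in $L^2(\gamma)$,
hence weak-$*$ closed in $L^\infty(\gamma)$. By the Krein--\v{S}mulian theorem $F$ is
weak-$*$ closed, so $F=L^\infty(\gamma)$. The intersection of the sets $S_f$ over all
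monomials $f=x^iy^j$ is a set of uniqueness of full measure.
\end{proof}

Let $\U\subset\Gamma(\lambda,\lambda)$ be the class of doubly stochastic measures with
these properties. Recall that a subset of a Polish space is {\em analytic} if it is the
projection of a Borel set, and {\em coanalytic} if its complement is analytic. An
analytic set is {\em complete} if every analytic subset of $\{0,1\}^\N$ is its preimage
under a continuous map, and similarly for coanalytic sets. A complete coanalytic set is
not analytic, and a complete analytic set is not coanalytic. Neither is Borel.

The relation $\sigma\ll\gamma$ is Borel, since it says that
$\inf_f\|\sigma-f\gamma\|=0$ as $f$ ranges over the rational polynomials. Thus (c) shows
that $\U$ is coanalytic. On the other hand, the measures $\gamma$ lying on a numbered
limb system with $\gamma$-measurable limbs form an analytic set. Indeed, by inner
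regularity each limb may be replaced by an increasing union of compact sets. That these
compact sets be graphs or antigraphs, have suitably disjoint projections, and exhaust
$\gamma$ are all Borel conditions.

Let $\K$ be the space of non-empty compact subsets of $\{0,1\}^\N$, with the Hausdorff
topology. Write $t|k$ for the first $k$ digits of $t$, and put
$K_k=\{t|k : t\in K\}$. Then $K^j\to K$ means that for each $k$ we eventually have
$K^j_k=K_k$. Let $Q$ be the countable set of sequences containing only finitely many
ones. We use the following theorem of Hurewicz \cite[\S27.B and \S33.B]{Kechris95}:
\begin{equation}\label{Hurewicz}
\{K\in\K : K\subset Q\}\ \mbox{ is complete coanalytic.}
\end{equation}
A non-empty word $s$ has a {\em parent} $\bar s$, obtained by deleting its last digit,
and is called a {\em child} of $\bar s$.

\section{Abelian covers remove unwanted circulations}

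A {\em network} $G=(V,E)$ is a finite directed graph with at least one edge which is
connected when directions are ignored. Loops and parallel edges are allowed. An edge $e$
runs from its tail $e^-$ to its head $e^+$. We regard $\sigma\in\R^E$ as a signed measure
on $E$, and call it a circulation if
$$
\partial\sigma:=\sum_{e\in E}\sigma(e)(\delta_{e^+}-\delta_{e^-})=0 .
$$
When no vertex is both a head and a tail, this says that both marginals of $\sigma$
vanish, as in the preceding section. The circulations form a space $Z(G)$ of dimension
$|E|-|V|+1$. A {\em projection} $p:G'\to G$ maps vertices onto vertices and edges onto
edges, respecting heads and tails. The push-forward $p_\#$ takes $Z(G')$ into $Z(G)$.
Inequalities between vectors are meant entry by entry.

The first lemma is the selective form of Kun's covering step \cite[Lemma 5]{Kun21}.

\begin{lemma}[Selective covering]\label{L:cover}
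Let $G$ be a network, $m>0$ a rational probability vector on its edges, and
$W\ne Z(G)$ a subspace of $Z(G)$ spanned by rational vectors. Let $\Sigma\subset W$ be a
finite set of rational vectors $\sigma$ satisfying $m+\sigma>0$, and let $\epsilon>0$.
Then there are a network $G'$, a projection $p:G'\to G$, a rational vector $m'>0$ on the
edges of $G'$, and a linear map $L:W\to Z(G')$ preserving rationality, such that:
\begin{itemize}
\item[(a)] $p_\#Z(G')\subset W$;
\item[(b)] $p_\#m'=m$, $\;p_\#L\sigma=\sigma$ for $\sigma\in W$, and $m'+L\sigma>0$ for
$\sigma\in\Sigma$;
\item[(c)] distinct edges of $G'$ with a common tail, or with a common head, have
distinct images under $p$;
\item[(d)] for some $N\ge1/\epsilon$ one can mark $N$ edges above each edge of $G$, so
that the operator $J$ which divides each entry equally among the marked edges above it
satisfies
$$
\|m'-Jm\|\le\epsilon,\qquad \|L\sigma-J\sigma\|\le\epsilon\|\sigma\|
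\quad(\sigma\in W).
$$
\end{itemize}
\end{lemma}

\begin{proof}
The quotient of $Z(G)\cap\Z^E$ by $W\cap\Z^E$ is torsion-free of rank
$d=\dim Z(G)-\dim W\ge1$. So there is a homomorphism $\phi$ from $Z(G)\cap\Z^E$ onto
$\Z^d$ with kernel $W\cap\Z^E$. Fix a spanning tree and a root. Each edge $e$ outside
the tree determines a closed walk, which follows the tree from the root to $e^-$,
crosses $e$, and returns along the tree. The signed edge counts of these walks form a
basis of $Z(G)\cap\Z^E$. In particular, every integer circulation is the signed edge
count of a closed walk at the root. Let $\phi(e)$ be the value of $\phi$ on the basis
vector determined by $e$, and put $\phi(e)=0$ for edges of the tree. This extends $\phi$
to a linear map $\R^E\to\R^d$, whose kernel in $Z(G)$ is $W$.

Let $\tilde G$ be the graph with vertices $V\times\Z^d$ and edges $E\times\Z^d$, where
$(e,z)$ runs from $(e^-,z)$ to $(e^+,z+\phi(e))$. Let $p$ forget the second coordinate.
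A closed walk in $G$ with edge count $\sigma$ lifts to a walk which changes that
coordinate by $\phi(\sigma)$. Since $\phi$ maps the integer circulations onto $\Z^d$,
the graph $\tilde G$ is connected. If $\sigma\in W\cap\Z^E$, the lifted walk is closed.
Its edge count is then a finitely supported circulation $\Lambda\sigma$ with
$p_\#\Lambda\sigma=\sigma$. Define $\Lambda$ in this way on an integer basis of $W$, and
extend it linearly.

Let $B=\{1,\dots,n\}^d$ and $N=n^d$, and mark the edges in $E\times B$. Let $L\sigma$ be
the average of the translates of $\Lambda\sigma$ by the elements of $B$. It is a
circulation projecting to $\sigma$. Writing $U_B$ for the uniform distribution on $B$,
we have
$$
L\sigma-J\sigma=\sum_{e,z}\Lambda\sigma(e,z)\;\delta_e\otimes(U_{B+z}-U_B).
$$
The sum runs over a finite set independent of $n$ and $\sigma$, and
$\|U_{B+z}-U_B\|\le 2|z|_1/n$. Thus $\|L\sigma-J\sigma\|\le C\|\sigma\|/n$, with $C$
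independent of $n$ and $\sigma$.

Let $G'=(V',E')$ be a finite connected subgraph of $\tilde G$ containing the marked
edges and the supports of all the $L\sigma$. Property (c) is inherited from $\tilde G$.
If $\sigma'\in Z(G')$, integrating the function $(v,z)\mapsto z$ against
$\partial\sigma'=0$ gives $\phi(p_\#\sigma')=0$. This proves (a).

Finally put
$$
\rho=\frac1{n|E'|}+\sum_{\sigma\in\Sigma}|L\sigma-J\sigma|,
\qquad m'=J(m-p_\#\rho)+\rho ,
$$
as vectors on $E'$. Then $p_\#m'=m$ and $\|m'-Jm\|\le2\|\rho\|=O(1/n)$. For
$\sigma\in\Sigma\cup\{0\}$ we have
$$
m'+L\sigma\ \ge\ J(m+\sigma-p_\#\rho)+\frac1{n|E'|},
$$
which is positive once $n$ is large. So (b) and (d) hold for large $n$.
\end{proof}

By (c) and (d), the edges leaving any one vertex of $G'$ have total $m'$-mass at most
$2\epsilon$. The same is true of the edges entering it.

We now iterate the lemma, letting the surviving circulations branch between one
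application and the next.

\begin{definition}[Tower over a compact set]\label{D:tower}
A {\em tower} over $K\in\K$ consists, for each $k\ge0$, of a network $G_k=(V_k,E_k)$, a
rational probability vector $m_k>0$ on $E_k$, and linearly independent rational
circulations $\sigma_s\in Z(G_k)$ of norm at most $2$, indexed by $s\in K_k$. Level
$k+1$ must arise from level $k$ by the following two moves.

{\em Splitting.} Some edges of $G_k$ are replaced by bundles of parallel edges, so that
the number of edges grows by at least $|K_{k+1}|$. On the resulting network $\hat G_k$
one chooses a rational vector $\hat m_k>0$ projecting to $m_k$, and linearly independent
rational vectors $\hat\sigma_s$ projecting to $\sigma_{\bar s}$, for $s\in K_{k+1}$.

{\em Covering.} Lemma~\ref{L:cover} is applied to $\hat G_k$, $\hat m_k$, the span $W$ of
the $\hat\sigma_s$, some set $\Sigma$, and some $\epsilon_k\le2^{-k}$. It yields
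$G_{k+1}$, $m_{k+1}$ and $\sigma_s=L\hat\sigma_s$.
\end{definition}

The $\hat\sigma_s$ are automatically circulations, because splitting changes no vertex.
Their span is a proper subspace, because
$\dim Z(\hat G_k)\ge\dim Z(G_k)+|K_{k+1}|>|K_{k+1}|$. In our constructions level $0$
will not depend on $K$, and we fix all choices so that level $k$ depends only on $K_k$.

Let $V_\infty$ and $E_\infty$ be the inverse limits of the sets $V_k$ and $E_k$. They are
compact and metrizable, and the head and tail maps $\omega\mapsto\omega^\pm$ from
$E_\infty$ to $V_\infty$ are continuous. We identify a subset of $E_k$ with the cylinder
above it. For a finite signed measure $\sigma$ on $E_\infty$, let $\sigma^{(k)}$ be its
projection to $E_k$, and let $\sigma^{\rm head}$ and $\sigma^{\rm tail}$ be its images
under the head and tail maps. We call $\sigma$ a circulation if
$\partial\sigma:=\sigma^{\rm head}-\sigma^{\rm tail}$ vanishes, or equivalently if every
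$\sigma^{(k)}$ is a circulation.

The vectors $m_k$ are the projections of a probability measure $m$ on $E_\infty$. For
each $t\in K$, the vectors $\sigma_{t|k}$ are consistent and bounded in norm, so they are
the projections of a circulation $\sigma_t$. The next lemma says that these generate all
others, including those which are singular with respect to $m$.

\begin{lemma}[Circulations in the limit]\label{L:limit}
For every circulation $\sigma$ on $E_\infty$ there are unique real numbers $\alpha_s$
such that, for all $k\ge0$ and $r\in K_k$,
\begin{equation}\label{alpha}
\sigma^{(k)}=\sum_{s\in K_k}\alpha_s\sigma_s,
\qquad
\alpha_r=\sum_{s\in K_{k+1},\ \bar s=r}\alpha_s .
\end{equation}
Moreover $\sigma$ has no atoms. Consequently the limit graph has no loops, no two edges
joining the same pair of vertices, and no other finite cycles.
\end{lemma}

\begin{proof}
By Lemma~\ref{L:cover}(a), the projection $\hat\sigma$ of $\sigma^{(k+1)}$ to $\hat G_k$
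lies in the span of the $\hat\sigma_s$. Hence $\sigma^{(k)}$ lies in the span of the
$\sigma_s$ with $s\in K_k$, for every $k$. Linear independence gives the uniqueness of
the coefficients and the second identity in (\ref{alpha}). It follows that
$\sigma^{(k+1)}=L\hat\sigma$. By Lemma~\ref{L:cover}(d), each entry of this vector is at
most $2\epsilon_k\|\sigma\|$ in absolute value, so $\sigma$ has no atoms. A finite cycle,
whatever the directions of its edges, would carry a non-zero atomic circulation.
\end{proof}

It remains to identify the vertex space with an interval. Let $A\subset V_\infty$ be the
cylinder above a vertex of $G_0$. Let $\kappa$ be a probability measure on $A$ which
gives each cylinder of level $k+1$ in $A$ a mass in $(0,2\epsilon_k]$. Assign $[0,1]$ to
the initial vertex. Having assigned a closed interval $I_v$ to $v\in V_k$, subdivide it
into closed intervals, one for each vertex of $V_{k+1}$ above $v$, whose lengths are the
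$\kappa$-masses of these vertices. Intersecting nested intervals defines a continuous map
\begin{equation}\label{coding}
h:A\longrightarrow[0,1],\qquad h_\#\kappa=\lambda .
\end{equation}
Each point outside the countable set $D$ of endpoints has exactly one preimage. So $h$ is
a Borel isomorphism from $A\setminus h^{-1}(D)$ onto $[0,1]\setminus D$, and $\kappa$ is
the only non-negative measure which $h$ pushes forward to $\lambda$. We call $h$ the
{\em coding} of $\kappa$.

Below we push $m$ forward to the square by coding the tail and the head of each edge.
The result is a sum, over $e\in E_{k+1}$, of measures of mass $m_{k+1}(e)$ on the
rectangles $I_{e^-}\times I_{e^+}$. These masses and rectangles depend only on $K_{k+1}$,
and the sides have length at most $2^{1-k}$. The resulting measure on the square
therefore depends continuously on $K$.

\section{Birkhoff's problem and the measurability gap}

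We can now encode the set (\ref{Hurewicz}) in doubly stochastic measures. Each
$\sigma_t$ will carry some mass along a shrinking sequence of sets of edges whose
intersection is $m$-null. Whenever $t$ shows the digit $1$, half of this mass is set
down where $m$ can see it. Thus $\sigma_t$ is absolutely continuous if $t$ has infinitely
many ones, and otherwise retains a singular part.

\begin{theorem}[Extremal measures encode compact sets]\label{T:Birkhoff}
There is a continuous map $K\mapsto\gamma_K$ from $\K$ to $\Gamma(\lambda,\lambda)$ with
the following properties. Each $\gamma_K$ is extremal, and is concentrated on an acyclic
Borel set $S_K$ which is a countable union of graphs of one-to-one Borel maps. Moreover:
\begin{itemize}
\item[(i)] if $K\subset Q$, then $S_K$ is a set of uniqueness;
\item[(ii)] if $K\not\subset Q$, then some doubly stochastic measure other than
$\gamma_K$ is absolutely continuous with respect to $\gamma_K$.
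\end{itemize}
\end{theorem}

\begin{proof}
{\em The tower.} We construct a tower in which each $m_k+\sigma_s$ is a strictly positive
probability vector. This ensures $\|\sigma_s\|\le2$. We also construct disjoint non-empty
sets $T_s\subset E_k$ for $s\in K_k$, called {\em tracks}.

Let $G_0$ consist of two parallel edges from a vertex $x_0$ to a different vertex $y_0$.
Take $m_0=(\frac12,\frac12)$ and $\sigma_\emptyset=(\frac14,-\frac14)$, and let
$T_\emptyset$ consist of the first edge.

Suppose level $k$ has been built. Let $M_k\ge1$ be the largest of the ratios
$(m_i+\sigma_r)(e)/m_i(e)$ with $i\le k$, $r\in K_i$ and $e\in E_i$. For $s\in K_{k+1}$
put
$$
\theta_s=\begin{cases}1/2&\mbox{if $s$ ends in $1$,}\\
1-2^{-k-1}&\mbox{if $s$ ends in $0$.}\end{cases}
$$
Only edges in tracks are split. An edge $e\in T_r$ is replaced by an edge $e_*$ together
with one edge $e_s$ for each child $s\in K_{k+1}$ of $r$. For a small rational $\eta_k>0$
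set
\begin{equation}\label{split}
\hat m_k(e_s)=\eta_km_k(e),\qquad
\hat\sigma_s(e_s)=\theta_s\,(m_k+\sigma_r)(e),\qquad
\hat\sigma_{s'}(e_s)=0\quad(s'\ne s).
\end{equation}
The values on $e_*$ and on the unsplit edges are dictated by the required projections.
The $\hat\sigma_s$ are linearly independent by (\ref{split}). For every $s\in K_{k+1}$
and every split edge $e$,
$$
(\hat m_k+\hat\sigma_s)(e_*)\ \ge\ (1-\theta_s)(m_k+\sigma_{\bar s})(e)-2\eta_km_k(e).
$$
So we can choose $\eta_k\le\min\{1/8,\,2^{-k}/M_k\}$ such that $\hat m_k$ and all the
$\hat m_k+\hat\sigma_s$ are strictly positive. Perform the covering move with
$\Sigma=\{\hat\sigma_s\}$ and $\epsilon_k=2^{-k}/M_k$. Let $T_s$ be the set of edges of
$G_{k+1}$ lying above one of the edges $e_s$. This completes level $k+1$.

As cylinders, $T_s\subset T_{\bar s}$. Put $w_s=\sigma_s(T_s)$. The covering move
preserves projections, so (\ref{split}) gives, for distinct $s,s'\in K_k$,
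\begin{equation}\label{tracks}
m(T_s)\le8^{-k},\qquad \sigma_{s'}(T_s)=0,\qquad
w_\emptyset=\tfrac14,\qquad w_s=\theta_s\big(w_{\bar s}+m(T_{\bar s})\big).
\end{equation}
In particular $w_s\ge2^{-k-2}$. We claim that
\begin{equation}\label{dichotomy}
\inf_k w_{t|k}>0\ \mbox{ if } t\in K\cap Q,\qquad
\lim_k w_{t|k}=0\ \mbox{ if } t\in K\setminus Q .
\end{equation}
The first statement holds because $\prod_k\theta_{t|k}>0$ for $t\in Q$. For the second,
the sequence $w_{t|k}+\sum_{j\ge k}8^{-j}$ is non-increasing, so $w_{t|k}$ has a limit
$\ell\ge0$. Since $\theta_{t|k}=1/2$ infinitely often, $\ell\le\ell/2$. Note also that by
(\ref{alpha}) and (\ref{tracks}), every circulation on $E_\infty$ satisfies
\begin{equation}\label{read}
\sigma(T_s)=\alpha_sw_s .
\end{equation}

For $t\in K$ put $T_t=\bigcap_kT_{t|k}$. The union of these sets is the compact set
$\bigcap_k\bigcup_{s\in K_k}T_s$, whose measure is at most $2^k8^{-k}$ for every $k$. Its
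complement $E^\circ$ therefore has full measure. It is the countable union of the
cylinders of those edges $e$ which lie in no track of their own level. No edge above such
an $e$ is ever split. By Lemma~\ref{L:cover}(c) and induction, the head and tail maps are
both one-to-one on the cylinder of $e$.

{\em Passage to the square.} All tails lie above $x_0$ and all heads above $y_0$. Let
$h_X$ and $h_Y$ be the codings (\ref{coding}) of $m^{\rm tail}$ and $m^{\rm head}$, and
put
$$
H(\omega)=\big(h_X(\omega^-),h_Y(\omega^+)\big),\qquad \gamma_K=H_\#m .
$$
Then $\gamma_K$ is doubly stochastic and depends continuously on $K$. Let $E^*$ be the
set of $\omega\in E^\circ$ for which neither coordinate of $H(\omega)$ is an endpoint of
the corresponding coding. It has full measure, and $H$ is one-to-one on it by
Lemma~\ref{L:limit}. So $S_K=H(E^*)$ is Borel, and $H_\#$ is a bijection between the
circulations concentrated on $E^*$ and those concentrated on $S_K$. The set $S_K$ is
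acyclic by Lemma~\ref{L:limit}, and is a countable union of graphs of one-to-one Borel
maps by the preceding paragraph. We may therefore prove the remaining assertions on
$E_\infty$.

{\em Extremality.} Let $\sigma$ be a circulation with $|\sigma|\le m$. By (\ref{tracks})
and (\ref{read}), $|\alpha_s|\le8^{-k}2^{k+2}=4^{1-k}$ for $s\in K_k$. Any fixed
$\alpha_r$ is a sum of at most $2^k$ of these numbers, for all large $k$. Hence
$\alpha_r=0$ for all $r$, and $\sigma=0$.

{\em Proof of (i).} Suppose $K\subset Q$, and let $\sigma$ be a circulation concentrated
on $E^\circ$. For each $t\in K$ we have $\sigma(T_{t|k})\to\sigma(T_t)=0$. Thus
(\ref{dichotomy}) and (\ref{read}) give
\begin{equation}\label{noatom}
\alpha_{t|k}\longrightarrow0\qquad\mbox{for every } t\in K .
\end{equation}
Let $K'$ be the set of $t\in K$ such that every initial segment of $t$ has an extension
$s$ with $\alpha_s\ne0$. This set is closed. If $\alpha_s\ne0$, then some child of $s$
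has a non-zero coefficient, and by repeating this we see that $s$ is an initial segment
of a point of $K'$.

Assume $\sigma\ne0$. Then $K'$ is non-empty, compact and countable, so it has an isolated
point $t$. Choose $k$ such that $t$ is the only point of $K'$ extending $t|k$. Every
extension of $t|k$ with a non-zero coefficient is then an initial segment of $t$, and
there is at least one. By (\ref{alpha}), $\alpha_{t|j}$ is a non-zero constant for
$j\ge k$. This contradicts (\ref{noatom}).

{\em Proof of (ii).} Take $t\in K\setminus Q$ and put $\pi=m+\sigma_t$. This is a
probability measure with the same head and tail marginals as $m$, and it differs from $m$
on $T_\emptyset$. It suffices to show that $\pi\ll m$.

Fix $k$ and write $M=M_k$. For $j\ge k$, let $b_j$ be the sum of the positive entries of
$(\pi-Mm)^{(j)}$ over the edges of $G_j$ which do not lie above $T_{t|k}$. Then $b_k=0$.
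Consider the passage from level $j$ to level $j+1$. None of the edges in question belongs
to $T_{t|j}$. If one of them is split, (\ref{split}) shows that $\pi-Mm$ gives each $e_s$
the mass $(1-M)\eta_jm_j(e)\le0$. So splitting increases the sum by at most $2M\eta_j$.
The operator $J$ leaves the sum unchanged. Since $\pi-Mm=\sigma_t-(M-1)m$,
Lemma~\ref{L:cover}(d) shows that covering increases it by at most
$2\epsilon_j+(M-1)\epsilon_j\le2M\epsilon_j$. As $M\le M_j$, we obtain
$b_{j+1}\le b_j+4\cdot2^{-j}$, and so $b_j\le2^{3-k}$ for all $j\ge k$. It follows that
$$
\pi(A)\ \le\ M_k\,m(A)+2^{3-k}+\pi(T_{t|k})
$$
for every finite union $A$ of cylinders, and hence for every Borel set $A$. By
(\ref{dichotomy}), $\pi(T_{t|k})\le w_{t|k}+8^{-k}\to0$. Letting $k\to\infty$ shows that
$m(A)=0$ implies $\pi(A)=0$.
\end{proof}

The conclusion does not depend on exactly how Birkhoff's problem is read. Call a class
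$\mathcal C\subset\Gamma(\lambda,\lambda)$ a {\em sufficient support condition} if its
members are extremal, and if together with any $\gamma$ it contains every doubly
stochastic measure with the same null sets. The class $\U$ is one example, and the
measures on measurable limb systems form another. A third consists of those $\gamma$
which are the only doubly stochastic measure on some Borel set; it contains $\U$.

\begin{corollary}[The gap cannot be closed]\label{C:Birkhoff}
The class $\U$ is complete coanalytic. No sufficient support condition which contains
$\U$ is analytic. In fact, every analytic sufficient support condition omits a doubly
stochastic measure concentrated on a set of uniqueness which is a countable union of
graphs.
\end{corollary}

\begin{proof}
Let $\mathcal C$ be a sufficient support condition. If $K\not\subset Q$, the average of
$\gamma_K$ and the measure in (ii) has the same null sets as $\gamma_K$ and is not
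extremal. Thus $\gamma_K\notin\mathcal C$. If $\mathcal C$ contains $\gamma_K$ for every
$K\subset Q$, its preimage under the continuous map $K\mapsto\gamma_K$ is therefore the
set (\ref{Hurewicz}), and $\mathcal C$ is not analytic. By (i) this applies to $\U$,
which we already know to be coanalytic.
\end{proof}

Extremality is witnessed by a single passage to the limit in the Douglas--Lindenstrauss
criterion. Membership of $\U$ requires transfinitely many. Let
$F_0(\gamma)\subset L^\infty(\gamma)$ be the space of sums in Lemma~\ref{L:U}(d). For an
ordinal $\beta>0$, let $F_\beta(\gamma)$ consist of the weak-$*$ limits of sequences
drawn from $\bigcup_{\beta'<\beta}F_{\beta'}(\gamma)$.

\begin{corollary}[An exact criterion, of unbounded length]
A doubly stochastic measure $\gamma$ belongs to $\U$ if and only if
$F_\beta(\gamma)=L^\infty(\gamma)$ for some countable ordinal $\beta$. No single
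countable ordinal serves for all $\gamma\in\U$.
\end{corollary}

\begin{proof}
The union of the $F_\beta(\gamma)$ over countable $\beta$ is a sequentially weak-$*$
closed subspace. Since $L^1(\gamma)$ is separable, the Krein--\v{S}mulian theorem shows
that it is the weak-$*$ closure of $F_0(\gamma)$. If this closure is $L^\infty(\gamma)$,
then some $F_\beta(\gamma)$ contains all rational polynomials, and
$F_{\beta+1}(\gamma)=L^\infty(\gamma)$. The first assertion now follows from
Lemma~\ref{L:U}.

The set of pairs of measures $A_\beta=\{(\gamma,f\gamma): f\in F_\beta(\gamma)\}$ is
analytic for each countable $\beta$, by induction. This is clear for $\beta=0$. For
$\beta>0$, a pair $(\gamma,\tau)$ lies in $A_\beta$ exactly when there are a constant $C$
and measures $\tau_j$ converging weak-$*$ to $\tau$, with $|\tau_j|\le C\gamma$ and
$(\gamma,\tau_j)\in\bigcup_{\beta'<\beta}A_{\beta'}$. So the measures $\gamma$ for which
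$F_\beta(\gamma)$ contains all rational polynomials form an analytic subset of $\U$. By
Corollary~\ref{C:Birkhoff} it is a proper subset.
\end{proof}

\section{Existence of optimal maps}

We now apply the same towers to optimal transportation. Let $\mu$ and $\nu$ be
probability measures on compact subsets $X$ and $Y$ of Euclidean spaces, let
$\Gamma(\mu,\nu)$ be the set of their couplings, and let $c$ be a continuous cost. An
{\em optimal map} is a Borel map $\psi:X\to Y$ such that $(id\times\psi)_\#\mu$ belongs
to $\Gamma(\mu,\nu)$ and attains
\begin{equation}\label{MK}
\min_{\gamma\in\Gamma(\mu,\nu)}\int_{X\times Y}c(x,y)\,d\gamma(x,y).
\end{equation}
The measures $\mu$ which we construct have no atoms. For them it is equivalent to ask
that Monge's infimum over maps be attained \cite{Pratelli07}.

The existence of an optimal map is an analytic property of $(c,\mu,\nu)$. Indeed,
optimality of $\gamma$ is a closed condition on $(c,\mu,\nu,\gamma)$. Also $\gamma$ is
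induced by a map if and only if the infimum of $\int|y-\psi(x)|\,d\gamma$ over continuous
vector-valued $\psi$ is zero, which is a $G_\delta$ condition.

For the lower bound, we let the sources be the edges of a graph and the targets its
vertices, and ask that each edge be sent to one of its two ends. Given a tower, put
$\kappa=\frac12(m^{\rm head}+m^{\rm tail})$. A Borel function $f:E_\infty\to\{-1,1\}$
selects the head of $\omega$ where $f=1$ and the tail where $f=-1$. This selection pushes
$m$ forward to $\kappa+\frac12\partial(fm)$. We call $f$ a {\em balanced orientation} if
the result is $\kappa$, that is, if $fm$ is a circulation. Thus a balanced orientation
exists if and only if some circulation satisfies $|\sigma|\le m$ and $\|\sigma\|=1$.

\begin{lemma}[Balanced orientations encode compact sets]\label{L:orient}
There are towers over the sets $K\in\K$, with a single vertex at level $0$, which admit a
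balanced orientation if and only if $K\not\subset Q$.
\end{lemma}

\begin{proof}
We maintain the strict inequalities $|\sigma_s|<m_k$. Let $G_0$ be a single loop, with
$m_0=1$ and $\sigma_\emptyset=\frac12$. Given level $k$, choose a rational $a_k<1$ which
exceeds $1-2^{-k}$ and all the ratios $|\sigma_r(e)|/m_k(e)$ with $r\in K_k$. Put
$$
\epsilon_k=2^{-k-3}\min_{r\in K_k}\big(1-\|\sigma_r\|\big).
$$
For $s\in K_{k+1}$, let $\theta_s=1$ if $s$ ends in $1$, and $\theta_s=\epsilon_k$ if $s$
ends in $0$.

Fix $e\in E_k$ and write $g_s=\sigma_{\bar s}(e)/m_k(e)$. Let $P_e$ be the law of a
random vector $\xi=(\xi_s)_{s\in K_{k+1}}$ with independent components, where
$$
\xi_s=\begin{cases}
g_s&\mbox{with probability } 1-\theta_s,\\
\pm a_k&\mbox{with probability } \theta_s(1\pm g_s/a_k)/2 .
\end{cases}
$$
Split $e$ into one edge $e_\xi$ for each atom $\xi$ of $P_e$, and set
$$
\hat m_k(e_\xi)=m_k(e)P_e(\xi),\qquad \hat\sigma_s(e_\xi)=\xi_s\,\hat m_k(e_\xi).
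$$
These vectors have the required projections, since $\xi_s$ has mean $g_s$. They satisfy
$|\hat\sigma_s|<\hat m_k$. Every vector with entries $\pm a_k$ is an atom of $P_e$. So
enough edges have been added, and for all real coefficients $\alpha_s$,
\begin{equation}\label{signs}
\max_{e,\xi}\ \frac{\big|\sum_s\alpha_s\hat\sigma_s(e_\xi)\big|}{\hat m_k(e_\xi)}
\ \ge\ a_k\sum_{s\in K_{k+1}}|\alpha_s| .
\end{equation}
In particular the $\hat\sigma_s$ are linearly independent. Perform the covering move with
$\Sigma=\{\pm\hat\sigma_s\}$ and the above $\epsilon_k$. Then $|\sigma_s|<m_{k+1}$, which
completes level $k+1$.

For $t\in K$ we have $|\sigma_t|\le m$, and $\|\sigma_{t|k}\|$ increases to
$\|\sigma_t\|$. If $s\in K_{k+1}$ ends in $1$, then
$\|\sigma_s\|\ge\|\hat\sigma_s\|=a_k$. Hence $\|\sigma_t\|=1$ when $t\notin Q$, and
$\sigma_t$ then gives a balanced orientation. If $s$ ends in $0$, then
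$\|\hat\sigma_s\|\le\|\sigma_{\bar s}\|+\epsilon_k$, while
$\|\sigma_s\|\le\|\hat\sigma_s\|+\epsilon_k$ by Lemma~\ref{L:cover}(d). So in this case
$$
1-\|\sigma_s\|\ \ge\ (1-2^{-k-2})\big(1-\|\sigma_{\bar s}\|\big).
$$
Hence $\|\sigma_t\|<1$ when $t\in Q$.

Suppose now that $K\subset Q$, and let $\sigma$ be any circulation with $|\sigma|\le m$.
Its projection to $\hat G_k$ is $\sum_s\alpha_s\hat\sigma_s$, with the coefficients of
Lemma~\ref{L:limit}. By (\ref{signs}), $\sum_{s\in K_{k+1}}|\alpha_s|\le1/a_k$. These sums
are non-decreasing in $k$ and $a_k\to1$, so all of them are at most $1$. The $\alpha_s$
are therefore the masses which a signed measure $\alpha$ on $K$, with $\|\alpha\|\le1$,
gives to the cylinders. It follows that
$$
\|\sigma\|=\lim_k\|\sigma^{(k)}\|
\le\sup_k\int_K\|\sigma_{t|k}\|\,d|\alpha|(t)
\le\int_K\|\sigma_t\|\,d|\alpha|(t)<1 .
$$
So there is no balanced orientation.
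\end{proof}

Any problem of this type can be realized by the quadratic cost in three dimensions. The
reason is the classical fact that the moment curve is neighborly \cite{Gale63}. For
$u,a,b\in[0,1]$ put
$$
y(u)=(u,u^2,u^3),\qquad
x(a,b)=\big(2ab(a+b),\ -(a+b)^2-2ab,\ 2(a+b)\big).
$$
Let $Y\subset\R^3$ be the arc of the twisted cubic traced by $y$, and let $X\subset\R^3$
be the compact surface traced by $x$. The point $x(a,b)$ determines $a+b$ and $ab$, and
hence the unordered pair $\{a,b\}$.

\begin{theorem}[No Borel criterion for quadratic optimal maps]\label{T:Monge}
Let $c(x,y)=\frac12|x-y|^2$ on $\R^3\times\R^3$, and let $\nu=y_\#\lambda$. The
probability measures $\mu$ on $X$ which admit an optimal map to $\nu$ form a complete
analytic set in the weak-$*$ topology. In particular, for each $d\ge3$, the existence of
a quadratic optimal map between compactly supported probability measures on $\R^d$ is not
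a Borel property of the pair of measures.
\end{theorem}

\begin{proof}
We have seen that the set is analytic. Expanding the square gives
$$
(u-a)^2(u-b)^2=u^4-\langle x(a,b),y(u)\rangle+a^2b^2 .
$$
For $x=x(a,b)$ and $y=y(u)$ it follows that
\begin{equation}\label{slack}
c(x,y)=q(x)+r(y)+(u-a)^2(u-b)^2,
\end{equation}
where $q(x)=\frac12|x|^2-a^2b^2$ and $r(y)=\frac12|y|^2-u^4$ are continuous functions on
$X$ and $Y$.

Given $K\in\K$, take the tower of Lemma~\ref{L:orient}, and let $h$ be the coding
(\ref{coding}) of $\kappa$. Define
$$
\Phi(\omega)=x\big(h(\omega^-),h(\omega^+)\big),\qquad \mu_K=\Phi_\#m .
$$
Then $\mu_K$ depends continuously on $K$. Discard the $m$-null set of edges with an end
in $h^{-1}(D)$. On the remaining edges $\Phi$ is one-to-one, since by Lemma~\ref{L:limit}
no two edges join the same pair of vertices. Thus $\Phi$ identifies $(E_\infty,m)$ with
$(X,\mu_K)$ up to null sets. Likewise $y\circ h$ identifies $(V_\infty,\kappa)$ with
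$(Y,\nu)$, and $\kappa$ is the only non-negative measure which it pushes forward to $\nu$.

Sending half of the mass at $\Phi(\omega)$ to each of the points $y(h(\omega^\pm))$
defines a coupling of $\mu_K$ and $\nu$ on which the last term of (\ref{slack}) vanishes.
That term is non-negative, and the integral of the other two is the same for all
couplings. So a coupling attains (\ref{MK}) if and only if it is concentrated where
$u\in\{a,b\}$. An optimal map is therefore the same thing as a measurable choice of one
end of each edge which pushes $m$ forward to $\kappa$, that is, a balanced orientation.
By Lemma~\ref{L:orient}, $\mu_K$ admits an optimal map to $\nu$ if and only if
$K\not\subset Q$. Completeness follows from (\ref{Hurewicz}). For $d>3$, regard $\R^3$ as
a subspace of $\R^d$.
\end{proof}

In this theorem the cost is as simple as possible and the source is singular, as
Brenier's theorem requires. One can instead keep both densities constant and vary a
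smooth cost on a compact manifold, which is the setting of \cite{AKM,McCannRifford16}.

\begin{corollary}[No Borel criterion for smooth costs on a torus]
Let $n\ge1$, and let $\mu=\nu$ be Lebesgue measure on $\T^n=\R^n/\Z^n$. The costs
$c\in C^\infty(\T^n\times\T^n)$ which admit an optimal map form a complete analytic set.
\end{corollary}

\begin{proof}
The set is analytic, as we see by embedding the torus in a Euclidean space. Keep the
tower and the coding $h$ of the preceding proof. The construction (\ref{coding}) applies
equally to $(E_\infty,m)$. It gives nested intervals $I_e$ and a coding
$g:E_\infty\to[0,1]$. Let $P:[0,1]\to\T^n$ be a Peano curve, that is, a continuous map
which preserves Lebesgue measure and under which almost every point has exactly one
preimage. The compact sets
$$
C_k=\bigcup_{e\in E_k}P(I_e)\times P(I_{e^-}\cup I_{e^+})
$$
decrease to $C=\{(P(g(\omega)),P(h(\omega^\pm))) : \omega\in E_\infty\}$. Choose a smooth
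function $\chi_k\ge0$, depending only on $K_k$, whose zero set is $C_k$ and whose
derivatives of order at most $k$ are bounded by $2^{-k}$. Then $c_K=\sum_k\chi_k$ is
smooth, depends continuously on $K$, and vanishes exactly on $C$.

The maps $P\circ g$ and $P\circ h$ push $m$ and $\kappa$ forward to Lebesgue measure, and
almost every point has exactly one preimage under each. Dividing each edge equally
between its ends gives a coupling concentrated on $C$, so the minimum in (\ref{MK}) is
zero. As before, the optimal maps correspond to the balanced orientations. The result
follows from Lemma~\ref{L:orient} and (\ref{Hurewicz}).
\end{proof}

We close with three questions which these arguments leave open. On the line, the
quadratic optimal plan is unique and varies continuously with its marginals, so the
existence of an optimal map is a $G_\delta$ property. This leaves only the plane
undecided. We expect a Borel criterion there, since the adjacency graph of a planar
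convex subdivision is planar, but we have not proved one. Second, the costs in the last
corollary vanish to infinite order on their zero sets, and we do not know what happens
for real-analytic costs and smooth densities. Finally, Ahmad, Kim and McCann \cite{AKM}
asked for conditions on a smooth cost on $\T^2\times\T^2$ which make the optimal plan
unique for all smooth densities. McCann and Rifford \cite{McCannRifford16} have shown
that such costs exist. They form a coanalytic set, and it would be interesting to know
whether that set is Borel.

\end{document}
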